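\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\steer}{\mathrm{steer}}
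\newcommand{\aug}{\mathrm{aug}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Margin of Deep Equivariant Steerable Networks:\\ A Superpolynomial Separation from Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear networks and for two-layer networks, building a symmetry into the architecture gives the same maximum margin as data augmentation. We prove that from three layers on, the two margins can differ by more than any polynomial. We construct a rotation-invariant task that a three-layer fully-connected ReLU network solves with polynomial size and weights, while every steerable network of any fixed depth needs superpolynomial norm. The lower bound allows infinite width and arbitrary hidden permutation representations. As a consequence, a correct symmetry constraint can raise the sample complexity of max-margin learning from polynomial to superpolynomial. On a second task it lowers the sample complexity from superpolynomial to constant, relative to full data augmentation.
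\end{abstract}

\section{Introduction}

The standard account of generalization in overparameterized classifiers goes through the margin. Gradient flow on a separable linear problem finds the max-margin direction \cite{soudry}. On homogeneous networks it finds a stationary point of the max-margin problem once the loss is small \cite{lyuli,jitel}, and minimizers of the loss with vanishing weight decay approach the global optimum \cite{wei}. The margin that an architecture can attain thus determines which solutions it prefers.

When the labels are invariant under a group, one can constrain every layer to be equivariant, or train an unconstrained network on all transformed copies of the data. Chen and Zhu \cite{chenzhu} proved that for linear networks of any depth and unitary group actions, the two methods reach the same max-margin classifier, and that this classifier has an improved generalization bound. Their work was motivated by a gap in the theory of nonlinear networks. Generalization bounds compare equivariant and unconstrained networks \emph{of equal norm}, and it was not known whether an equivariant network can fit the data with a norm comparable to that of an unconstrained one.

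In this work we show that in general it cannot. For the rotation group acting on third-order tensors, we exhibit an invariant that is cheap to compute if the hidden layers may break the symmetry, and that steerable networks of polynomial norm can hardly detect. This has three consequences.
\begin{itemize}
\item The equivalence between steerable networks and data augmentation ends at depth three. The two maximum margins coincide at depth two. At each fixed depth $L\ge3$ their ratio can be superpolynomial.
\item Imposing a true symmetry can destroy efficient learning. On one invariant distribution, fully-connected max-margin networks learn from polynomially many samples and steerable ones do not.
\item The reverse also occurs. On another invariant distribution, steerable max-margin networks learn from a constant number of samples, and fully-connected ones need superpolynomially many despite full augmentation.
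\end{itemize}
The steerable networks in these statements are universal approximators of invariant functions, so the obstruction lies in their norm. The lower bound holds for all weights, and hence for every training algorithm. The comparison is with the \emph{best} fully-connected network. We do not claim that gradient descent finds that network.

\section{Related work}

\textbf{Equivariance and augmentation.} The two methods are known to agree, in various senses, for deep linear networks \cite{chenzhu,duan}, for ensembles in the kernel regime \cite{misof}, and for shallow mean-field models \cite{maass}. Their stationary points are compared in \cite{nordenfors}. Statistical gains from symmetry have been proved for stable classifiers \cite{sokolic}, linear models \cite{elesedy} and kernel methods \cite{mei,tahmasebi}, and a quadratic gain of convolutional over fully-connected networks is shown in \cite{lza}. Siegel et al.\ \cite{siegel} obtain approximation rates for several equivariant architectures. We know of no earlier superpolynomial gap between the margins of equivariant and augmented networks of unrestricted width.

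\textbf{Lower bounds for symmetric computation.} Our task is a continuous relative of the construction of Cai, F\"urer and Immerman \cite{cfi}, which also underlies lower bounds for symmetric circuits \cite{dawar}. Those bounds count gates: a small symmetric circuit cannot contain a gate with a large orbit. They give no bound on the norm, since a whole orbit of neurons can be added at the cost in norm of a single neuron. Our fully-connected network makes arbitrary local choices of phase, in the spirit of the discontinuous canonicalizations studied in \cite{dym}. The use of the dimension of spaces of spherical harmonics is familiar from depth separation \cite{daniely}. The passage from norm to sample complexity follows Parkinson et al.\ \cite{parkinson}. For unconstrained networks, lower bounds at all constant depths face complexity-theoretic barriers \cite{vardi}.

\textbf{Polynomial phases.} Our main analytic step follows the principle that a biased polynomial has low rank \cite{greentao}; see \cite{gowerskaram} for variables restricted to subsets of a finite field. The Gaussian form of this principle is due to Kane \cite{kane}. Lemma~\ref{lem:rank} is a weak version of his result, and we include a proof along his lines for completeness.

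\textbf{Comparison to Chen and Zhu \cite{chenzhu}.} They treat linear networks and finite groups, where gradient flow reaches the global maximum of the margin. We treat nonlinear networks and compact groups, and study that maximum directly. A large group is necessary for a superpolynomial gap, by Proposition~\ref{prop:shallow}.

\section{Background and problem setup}

\subsection{Groups and permutation representations}
Let $G$ be a compact group acting orthogonally on a Euclidean input space $\CX_0$. A \emph{permutation representation} of $G$ is a real Hilbert space $L^2(\Omega)$, where $\Omega$ is a $\sigma$-finite measure space on which $G$ acts by measure-preserving maps. Examples are $\R^m$ with the trivial action, and any number of channels of functions on $G$ or on a homogeneous space of $G$. Pointwise activations commute with these actions.

\subsection{Nonlinear steerable networks}
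\begin{definition}
A \emph{steerable network} of depth $L\ge2$ is a function
\[
f(\bx;\BW)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\bx)),
\]
where $\CX_1,\dots,\CX_{L-1}$ are permutation representations, $\CX_L=\R$ is trivial, each $W_l:\CX_{l-1}\to\CX_l$ is a Hilbert--Schmidt operator commuting with $G$, and $\sigma$ acts pointwise. Its \emph{norm} is
\[
B(\BW)=\prod_{l=1}^L\|W_l\|_{\HS}.
\]
A \emph{fully-connected network} has the same form, with arbitrary finite matrices $W_l$.
\end{definition}
Unless stated otherwise, $\sigma$ is the ReLU. Biases are supplied by a constant input coordinate. Every network is $B(\BW)$-Lipschitz, and every steerable network is $G$-invariant.

\begin{remark}\label{rem:norm}
The definition covers group convolutional networks \cite{cohenwelling}, for which $\|W_l\|_{\HS}$ is the $L^2$ norm of the filter. It also covers networks whose features lie in finite-dimensional representations and whose nonlinearity is applied on the group or a homogeneous space and then projected back. There $W_l$ has finite rank, and $\|W_l\|_{\HS}\le\sqrt{\operatorname{rank}W_l}\,\|W_l\|_{\mathrm{op}}$. At fixed depth, all such networks with polynomial feature dimension and polynomial weights therefore have polynomial norm.
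\end{remark}

\subsection{Group-invariant binary classification}
For a data set $S=\{(\bx_i,y_i):i\in[n]\}$ with $y_i\in\{\pm1\}$, define
\[
\gamma_L^{\aug}(S)=\sup_{\text{fully-connected}}\ \min_{i\in[n],\,g\in G}\frac{y_if(g\bx_i;\BW)}{B(\BW)},
\qquad
\gamma_L^{\steer}(S)=\sup_{\text{steerable}}\ \min_{i\in[n]}\frac{y_if(\bx_i;\BW)}{B(\BW)}.
\]
The suprema range over all networks of depth $L$, with any widths and hidden representations. By rescaling the layers, the infimum of $\sum_l\|W_l\|_{\HS}^2$ subject to unit output margin is $L\gamma^{-2/L}$. So this is the usual max-margin problem in parameter space.

The suprema need not be attained. In either class, a \emph{max-margin classifier} will mean any network with $y_if(g\bx_i)\ge1$ for all $i,g$ and with $B(\BW)\le2/\gamma$, where $\gamma$ is the corresponding supremum.

\section{An invariant that deep steerable networks cannot detect}\label{sec:main}

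There is a constant $h\in(0,1]$ such that, for every large even $N$, there is a $3$-regular graph $(V,E)$ on $N$ vertices in which at least $h|A|$ edges leave each set $A$ of at most $N/2$ vertices \cite{bollobas}. Fix such a graph, and orient each edge $e$ from $e^-$ to $e^+$. Let
\[
\R^D=\bigoplus_{e\in E}\R^{2N},\qquad D=3N^2,\qquad G=\SO(D).
\]
For a unit vector $u_e\in\C^N$, let $\hat u_e\in\C^D$ equal $(u_e,-iu_e)/\sqrt2$ in the block $e$ and zero elsewhere. Put $\hat u_{e,v}=\hat u_e$ if $v=e^+$, and let $\hat u_{e,v}$ be its complex conjugate if $v=e^-$. Write $\T=\R/2\pi\Z$. For $\alpha\in\T^V$, define
\begin{equation}\label{eq:input}
\bx(\alpha,u)=N^{-1/2}\Big(e^{i\alpha_v}\bigotimes_{e\ni v}\hat u_{e,v}\Big)_{v\in V}.
\end{equation}
Taking real and imaginary parts, this is a list of $2N$ third-order tensors on $\R^D$, with total norm one. The group $G$ rotates all of them together.

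Contracting the $N$ complex tensors along the edges of the graph gives $N^{-N/2}e^{i\theta}$, where $\theta=\sum_v\alpha_v$. Hence the \emph{total phase} $\theta$ is rotation-invariant. The input is unchanged by each of the substitutions
\begin{equation}\label{eq:gauge}
u_e\mapsto e^{it}u_e,\qquad \alpha_{e^+}\mapsto\alpha_{e^+}-t,\qquad \alpha_{e^-}\mapsto\alpha_{e^-}+t .
\end{equation}
The subgroup $H=\mathrm U(N)^E\subset\SO(D)$ acts on \eqref{eq:input} by moving the vectors $u_e$. Since the graph is connected, inputs with the same total phase lie in a single $H$-orbit. Let $\bx_\theta$ be the input with $\alpha=(\theta,0,\dots,0)$ and a fixed choice of $u$.

We append side inputs $\bs$, of any dimension, on which $G$ acts trivially. A sequence is \emph{negligible} if it is $O(N^{-K})$ for every $K$.

\begin{theorem}\label{thm:main}
There are a negligible sequence $\varepsilon_N>0$ and an absolute constant $C$ such that the following hold.
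\begin{enumerate}[(a)]
\item Let $f$ be a steerable network of any depth $L$, with any $1$-Lipschitz activation satisfying $\sigma(0)=0$. For all $\theta,\theta'\in\T$ and $\|\bs\|\le2$,
\[
|f(\bx_\theta,\bs;\BW)-f(\bx_{\theta'},\bs;\BW)|\le L\,\varepsilon_N\,B(\BW).
\]
\item Let $\psi:\T\to[-1,1]$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $\delta\in(0,1)$. There is a fully-connected ReLU network of depth three, with widths and weights at most $(N\Lambda/\delta)^C$, such that
\[
|f(g\bx_\theta,1;\BW)-\psi(\theta)|\le\delta\qquad\text{for all }\theta\in\T,\ g\in G .
\]
\end{enumerate}
\end{theorem}

The network in (b) reads one linear measurement of each tensor, computes its argument, and adds up the $N$ arguments. No summand is invariant, but the sum is invariant modulo $2\pi$.

A steerable network cannot imitate this. An equivariant operator of moderate Hilbert--Schmidt norm is very small on irreducible representations of large dimension. So each neuron receives, up to a small error, a trigonometric polynomial of bounded degree in $\alpha$, unless an earlier layer has already detected $\theta$. The next theorem shows that a nonlinearity applied to such a polynomial does not detect $\theta$ either. The \emph{degree} of a trigonometric polynomial is the largest $\ell_1$ norm of its frequencies.

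\begin{theorem}\label{thm:fourier}
For all $q,K$ there is $C_{q,K}$ with the following property. Let $p$ be a real trigonometric polynomial on $\T^N$ of degree at most $q$, with $\|p\|_\infty\le N^K$. Let $m\in\Z^N$ have at least $N/2$ nonzero entries. Then, for uniform $\alpha$,
\[
\big|\E\,e^{i\ip m\alpha+ip(\alpha)}\big|\le C_{q,K}\,N^{-K}.
\]
\end{theorem}

\begin{remark}
The angles must be continuous. On $\{0,\pi\}^N$, the function $\sum_v\alpha_v$ equals $\frac\pi2\sum_v(1-\cos\alpha_v)$, which has degree one, and the conclusion fails.
\end{remark}

All proofs are in the appendix.

\section{The gap between steerable networks and data augmentation}\label{sec:gap}

We first record what averaging over the group gives. Part (b) is the familiar symmetrization argument for shallow networks; see \cite{maass}.

\begin{proposition}\label{prop:shallow}
For every compact group $G$ and every data set $S$:
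\begin{enumerate}[(a)]
\item $\gamma_L^{\steer}(S)\le\gamma_L^{\aug}(S)$;
\item $\gamma_2^{\steer}(S)=\gamma_2^{\aug}(S)$;
\item if $G$ is finite, then $\gamma_L^{\steer}(S)\ge|G|^{-(L-2)/2}\,\gamma_L^{\aug}(S)$.
\end{enumerate}
\end{proposition}

By (b) and universal approximation, steerable networks separate any data set in which no orbit carries both labels. Beyond depth two, however, no polynomial relates the two margins.

\begin{corollary}\label{cor:gap}
Let $G=\SO(D)$, and let $S$ consist of $(\bx_0,1)$ with label $+1$ and $(\bx_\pi,1)$ with label $-1$. There is an absolute constant $C$ such that, for every $L\ge3$,
\[
\gamma_L^{\aug}(S)\ge2^{-L/2}N^{-C},\qquad\text{whereas}\qquad\gamma_L^{\steer}(S)\le L\,\varepsilon_N .
\]
\end{corollary}

In particular, at fixed depth, every stationary point of the steerable max-margin problem on $S$ has superpolynomial norm. For large $N$, the augmented problem is exactly symmetric but has no near-optimal solution with equivariant layers.

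\begin{remark}
Averaging the \emph{output} of the network in Theorem~\ref{thm:main}(b) over $G$ gives an exactly invariant classifier. Written layer by layer, it has infinite-dimensional features and a Dirac filter in the middle layer, whose Hilbert--Schmidt norm is infinite. Theorem~\ref{thm:main}(a) does not apply to such averaged models. Together with Remark~\ref{rem:norm}, it shows that they cannot be replaced by steerable networks of fixed depth, polynomial feature dimension and polynomial weights.
\end{remark}

\section{Separation in generalization}

We measure the test performance of $f$ on a distribution $\CD$ by
\[
\CR(f)=\E_{(\bx,y)\sim\CD}\,\ell(yf(\bx)),\qquad \ell(t)=\min\{1,\max\{0,(1-t)/2\}\}.
\]
This is the classification error when the decision threshold is drawn uniformly from $[-1,1]$, the range of thresholds consistent with the training margin. The zero function has $\CR=1/2$, and the error of $\operatorname{sign}f$ is at most $2\CR(f)$.

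\begin{theorem}\label{thm:gen}
Fix $L\ge3$ and $K$. There are $G$-invariant distributions $\CD_N$ and $\CD_N'$, independent of $L$ and $K$, with noiseless labels and inputs of norm at most $2$, such that the following hold for max-margin classifiers of depth $L$ on $n$ i.i.d.\ samples, as $N\to\infty$.
\begin{enumerate}[(a)]
\item On $\CD_N$, with probability at least $1-\delta$, every augmented fully-connected classifier satisfies
\[
\CR(f)\le\frac{C_LN^C}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
If $n\le N^K$, then with probability $1-o(1)$, every steerable classifier satisfies $\CR(f)\ge\frac12-o(1)$.
\item On $\CD_N'$, with probability at least $1-2^{1-n}$, every steerable classifier satisfies $\CR(f)=o(1)$. If $n\le N^K$, then with probability $1-o(1)$, every augmented fully-connected classifier satisfies $\CR(f)\ge\frac12-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (a), the total phase carries the label, and the steerable network finds it cheaper to memorize an irrelevant side input. In (b), the total phase is irrelevant and the label is carried by a very weak side input. The fully-connected network memorizes the phases, while the steerable network has to use the true feature. Thus equivariant layers also change the relative cost of different \emph{invariant} features.
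\end{remark}

\section{Conclusion and future work}

We showed that the agreement between steerable networks and data augmentation, as max-margin learners, is a feature of linear and two-layer models. From depth three on, equivariant layers can cost a superpolynomial factor in norm, and either method can need superpolynomially more samples than the other.

Our proof gives no explicit rate for $\varepsilon_N$. We expect $\exp(-N^c)$, which would follow from a version of Theorem~\ref{thm:fourier} with stretched-exponential decay for polynomially large degree. The construction uses a continuous group of growing dimension, and we do not know whether finite permutation groups exhibit the same gap. It is also open whether gradient descent can exploit this kind of symmetry breaking in polynomial time.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

We use Theorem~\ref{thm:fourier}, which is proved independently in Appendix~\ref{app:fourier}.

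\subsection{The lower bound}

Fix $k\ge3$, put $q=\lceil k/h\rceil$, and let $N>2q$. Give $\CY=\T^V\times(S^{2N-1})^E$ its uniform probability measure. The group $H$ acts on the second factor, and $\bx:\CY\to\CX_0$ is $H$-equivariant.

The space $L^2(S^{2N-1})$ is the orthogonal sum of the spaces $\CH_{a,b}$ of harmonic polynomials of bidegree $(a,b)$ in $(u,\bar u)$. Each of them is irreducible under $\mathrm U(N)$ \cite[Section 12.2]{rudin}. Hence the functions on $\CY$ that are invariant under \eqref{eq:gauge} form the orthogonal sum of the $H$-irreducible blocks
\[
e^{i\ip m\alpha}\bigotimes_{e\in E}\CH_{a_e,b_e},\qquad m\in\Z^V,\qquad a_e-b_e=m_{e^+}-m_{e^-}.
\]
All functions on $\CY$ considered below are of this kind. The \emph{degree} of a block is $\sum_e(a_e+b_e)$.

Let $\CL_{\hi}$ be the closed sum of the blocks of degree greater than $k$. A monomial in the first $N/2$ coordinates of $u$ and the last $N/2$ coordinates of $\bar u$ is harmonic. So $\dim\CH_{a,b}\ge\binom{N/2+a-1}{a}\binom{N/2+b-1}{b}$. This bound is nondecreasing in $a$ and $b$, and therefore each block in $\CL_{\hi}$ has dimension at least
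\[
\Delta=(N/2)^{k+1}/(k+1)!\,.
\]

Now consider a block of degree at most $k$, and let $\nu\in\Z$ be a median of the entries of $m$. Applying the expansion property to the level sets of $m$ gives
\[
h\sum_v|m_v-\nu|\le\sum_e|m_{e^+}-m_{e^-}|\le k .
\]
Thus $\|m-\nu\mathbf 1\|_1\le q$, and this determines $\nu$ because $N>2q$. Let $\CL_\nu$ be the sum of these blocks for a given $\nu$. The bidegrees and $\nu$ determine $m$, so $\dim\CL_\nu\le(D+1)^k$.

Write $\Pi_{\hi}$ and $\Pi_\nu$ for the orthogonal projections. They commute with $H$, and they act on Hilbert-space-valued functions coordinatewise. Both $\Pi_0$ and $\Pi_{\hi}$ preserve real functions. Norms of functions on $\CY$ are $L^2$ norms.

\begin{lemma}\label{lem:schur}
Let $F:\CY\to\CX$ be $H$-equivariant, with $\Pi_{\hi}F=F$. Then $\|WF\|\le\Delta^{-1/2}\|W\|_{\HS}\|F\|$ for every Hilbert--Schmidt operator $W$ defined on $\CX$.
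\end{lemma}
\begin{proof}
The operator $R:\CX\to\CL_{\hi}$ given by $Rw=\ip w{F(\cdot)}$ commutes with $H$, and $\|R\|_{\HS}=\|F\|$. If $F\ne0$, the top eigenspace of $RR^*$ is a nonzero $H$-invariant subspace of $\CL_{\hi}$. After complexification it projects onto one of the irreducible blocks, so its dimension is at least $\Delta$. Hence $\|R\|_{\mathrm{op}}^2\le\|F\|^2/\Delta$. Finally, $\|WF\|=\|RW^*\|_{\HS}\le\|R\|_{\mathrm{op}}\|W\|_{\HS}$.
\end{proof}

\begin{lemma}\label{lem:twist}
There is a negligible sequence $\eta_N$, depending only on $k$, such that for every real $p\in\CL_0$ and every $1$-Lipschitz $\sigma$ with $\sigma(0)=0$,
\[
\Big\|\sum_{\nu\ne0}\Pi_\nu\,\sigma(p)\Big\|\le\eta_N\|p\| .
\]
\end{lemma}
\begin{proof}
Replacing $\sigma$ by $\sigma(\lambda\,\cdot)/\lambda$, we may assume $\|p\|=1$. The space $\CL_0$ is invariant under the transitive action of $\T^V\times H$, so its reproducing kernel equals $\dim\CL_0$ on the diagonal. Hence $\|p\|_\infty\le M:=(D+1)^{k/2}$. For fixed $u$, the function $p$ has degree at most $q$ in $\alpha$.

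Extend $\sigma|_{[-M,M]}$ by reflection to a $1$-Lipschitz function of period $4M$. Its Fourier coefficients are at most $M$ in modulus. By Parseval's identity for its derivative and the Cauchy--Schwarz inequality, truncating its Fourier series at index $J$ causes a uniform error $O(M/\sqrt J)$. Apply Theorem~\ref{thm:fourier} to each remaining term, with $J$ an arbitrarily large fixed power of $N$. It follows that
\[
\E_\alpha\big[e^{-i\ip m\alpha}\sigma(p(\alpha,u))\big]
\]
is negligible, uniformly over $p,\sigma,u$ and all $m$ with at least $N/2$ nonzero entries.

For $\nu\ne0$, the space $\CL_\nu$ has an orthonormal basis of at most $M^2$ functions $e^{i\ip m\alpha}Y(u)$ with such $m$. Hence $\sup_{\nu\ne0}\|\Pi_\nu\sigma(p)\|$ is negligible. For any fixed $K$, the same then holds for the sum over $0<|\nu|\le N^K+q$.

In the remaining blocks, $|m_1|\ge N^K$. Since $\|\partial_{\alpha_1}\sigma(p)\|\le\|\partial_{\alpha_1}p\|\le q$, their total contribution has norm at most $qN^{-K}$. As $K$ is arbitrary, the lemma follows.
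\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Regard the preactivations $z_1=W_1(\bx,\bs)$ and $z_{l+1}=W_{l+1}\sigma(z_l)$ as $H$-equivariant functions on $\CY$. Put
\[
B_l=\prod_{i\le l}\|W_i\|_{\HS},\qquad p_l=\Pi_0z_l,\qquad r_l=\|z_l-p_l\| .
\]
Then $\|p_l\|\le\|z_l\|\le3B_l$. The coordinates of the input belong to $\CL_0$, so $r_1=0$.

The function $\sigma(p_l)$ is equivariant and is within distance $r_l$ of $\sigma(z_l)$. Write $\CX_l=L^2(\Omega_l)$. For almost every $\omega\in\Omega_l$, the scalar function $p_l(\cdot)(\omega)$ lies in $\CL_0$. Squaring Lemma~\ref{lem:twist} and integrating over $\omega$ gives $\|\sum_{\nu\ne0}\Pi_\nu\sigma(p_l)\|\le\eta_N\|p_l\|$. Lemma~\ref{lem:schur} applies to $\Pi_{\hi}\sigma(p_l)$. Since $W_{l+1}$ commutes with the projections,
\[
r_{l+1}\le\|W_{l+1}\|_{\HS}\big(r_l+3\kappa B_l\big),\qquad\kappa:=\eta_N+\Delta^{-1/2}.
\]
Therefore $r_L\le3L\kappa B$, where $B=B(\BW)$.

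The output $z_L$ is $H$-invariant, so it equals $F(\theta):=f(\bx_\theta,\bs)$, with $\theta$ uniform on $\T$. As $e^{i\nu\theta}\in\CL_\nu$, the projection $p_L$ is the constant $\E F$. Hence $\operatorname{Var}F\le(3L\kappa B)^2$.

The function $F$ is $B$-Lipschitz. If $a=\max|F-\E F|$, then $|F-\E F|\ge a/2$ on an arc of length $a/B$. So $\operatorname{Var}F\ge a^3/(8\pi B)$, and $a\le C(L\kappa)^{2/3}B\le C_kLN^{-(k+1)/3}B$. This bound is uniform over all networks and side inputs, and $k$ is arbitrary. The best constant in the claimed inequality is therefore negligible. We take $\varepsilon_N$ to be the larger of that constant and $e^{-N}$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\eta=\delta/(100N\Lambda)$. In this proof, ``polynomial'' means at most $\eta^{-C}$ for an absolute constant $C$.

Let $w$ be a standard Gaussian vector in $\R^D$. For an input $\bx=g\bx(\alpha,u)$, let $\zeta_v\in\C$ be $\sqrt N$ times the contraction of its $v$-th tensor with $w\otimes w\otimes w$. This is a linear function of $\bx$. The variables $\xi_e=w^\top g\hat u_e$ are independent standard complex Gaussians. Moreover, $\zeta_v$ equals $e^{i\alpha_v}$ times the product of $\xi_e$ over edges entering $v$ and of $\bar\xi_e$ over edges leaving $v$. Thus $\prod_v\zeta_v=e^{i\theta}\prod_e|\xi_e|^2$, and
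\[
\sum_v\Arg\zeta_v\equiv\theta\pmod{2\pi}.
\]
Each $\Arg\zeta_v$ is uniform. For each fixed input, with probability at least $1-5N\eta$, we have $\|w\|\le\sqrt D/\eta$ and all $\zeta_v$ lie in
\[
Z=\{\zeta\in\C:\ \eta^3\le|\zeta|\le\eta^{-3},\ |\Arg\zeta|\le\pi-\eta\}.
\]

On $Z$, the function $\Arg$ is $O(\eta^{-4})$-Lipschitz. Extend it to a bounded Lipschitz function on a square containing $Z$, and then periodically by reflection. A Fej\'er mean with polynomially many bounded terms approximates this extension within $\eta/2$. Each term is a sinusoid of one linear form, and can be approximated on the square by piecewise linear interpolation. This gives a ReLU network $A$ with one hidden layer, and with polynomial width and weights, such that $|A-\Arg|\le\eta$ on $Z$.

Let $\tilde\psi:\R\to[-1,1]$ interpolate $\psi$ linearly on a grid of $[-4N,4N]$ with mesh at most $\eta$, and be constant on each side of this interval. Define
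\[
f_w(\bx)=\tilde\psi\Big(\sum_vA(\zeta_v)\Big)\quad\text{if }\|w\|\le\sqrt D/\eta,\qquad f_w=0\quad\text{otherwise}.
\]
This is a depth-three ReLU network with polynomial widths, weights and Lipschitz constant. One unit in each hidden layer copies the constant input to supply the biases. We have $|f_w|\le1$, and for all $\theta$ and $g$,
\[
|\E_wf_w(g\bx_\theta)-\psi(\theta)|\le\Lambda(N+1)\eta+10N\eta\le\delta/2 .
\]

The inputs lie in a unit ball of polynomial dimension, so they have a net of any inverse-polynomial mesh whose cardinality has polynomial logarithm. By Hoeffding's inequality and a union bound, the average of polynomially many independent copies of $f_w$ is uniformly within $\delta/2$ of $\E_wf_w$ with positive probability. This average is the required network.
\end{proof}

\section{Proof of Theorem~\ref{thm:fourier}}\label{app:fourier}

In this appendix, $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $g,g_1,g_2,\dots$ are independent standard Gaussian vectors. Constants in $O(1)$ may depend on all fixed parameters, but not on $N$. We use two standard facts about moments.
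\begin{enumerate}[(M1)]
\item Let $P$ be a polynomial of degree $d$ in independent Gaussians, or a trigonometric polynomial of degree $d$ in independent uniform angles. Then $\|P\|_{L^r}\le(r-1)^{d/2}\|P\|_{L^2}$ for $r\ge2$ \cite{janson,weissler}. By the Paley--Zygmund inequality, $|P|\ge\|P\|_{L^2}/2$ with probability at least $c_d>0$.
\item Let $Z_1,\dots,Z_s$ be independent random vectors with $\|\ip c{Z_i}\|_{L^r}\le C\|c\|$ for all $c$, where $r\ge2$. Then every vector-valued multilinear form $A$ satisfies $\|A(Z_1,\dots,Z_s)\|_{L^r}\le C^s\|A\|$. This follows from Minkowski's inequality, one argument at a time.
\end{enumerate}

\subsection{Small values force low rank}

A \emph{product} is a tensor $U\otimes V$, where $U$ and $V$ occupy complementary nonempty sets of slots.

\begin{lemma}[after Kane \cite{kane}]\label{lem:rank}
Fix $j\ge2$ and $K,\kappa>0$, and let $N$ be large. Let $A$ be a tensor of order $j$ whose dimensions and norm are at most $N^K$. Suppose that, for some $\epsilon\in[N^{-K},1]$,
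\begin{equation}\label{eq:smallball}
\BP\big(\|A(g_1,\dots,g_{j-1},\cdot)\|\le\epsilon\big)\ge N^{-K}.
\end{equation}
Then $A$ is within distance $\epsilon N^{(j-1)\kappa}$ of a sum of $O(1)$ products whose factors have norm $N^{O(1)}$.
\end{lemma}

\begin{proof}
For a matrix $M$, let $P$ and $Q$ be independent standard Gaussian matrices with $s$ rows and $s$ columns, respectively. Define
\[
d_s(M)=\det(PMQ),\qquad S_s(M)=d_s(M)M-MQ\operatorname{adj}(PMQ)PM,
\]
with $d_0=1$ and $S_0(M)=M$. Put $D_s(M)=\|d_s(M)\|_{L^2}$. Note that $d_s(M)M-S_s(M)$ is a sum of $s$ rank-one matrices whose factors are polynomials in $(M,P,Q)$.

\smallskip
\textbf{Claim 1.} If $D_r(M)<\delta^r$, then for some $s<r$, with probability at least $c_r>0$,
\[
|d_s(M)|\ge\delta^s/2\qquad\text{and}\qquad\|S_s(M)\|\le C_r\delta\,|d_s(M)|.
\]
To see this, choose $s<r$ with $D_s\ge\delta^s$ and $D_{s+1}<\delta^{s+1}$. Appending a row $a^\top$ to $P$ and a column $b$ to $Q$ gives the determinant $a^\top S_s(M)b$. Hence $\E\|S_s(M)\|^2=D_{s+1}^2$. Now apply (M1) and Markov's inequality.

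\smallskip
\textbf{Claim 2.} If $F$ is a vector-valued polynomial of degree at most $d$, with Jacobian $F'$, then
\[
\BP\big(\|F(g)\|\le t,\ D_r(F'(g))\ge\delta^r\big)\le C_{r,d}(t/\delta)^r .
\]
Let $P$ have $r$ rows, let $\Gamma$ be an independent Gaussian matrix with $r+1$ columns, and consider the map $\omega\mapsto PF(\Gamma\omega)$ from the sphere $S^r$ to $\R^r$. By B\'ezout's theorem, each value has at most $2d^r$ regular preimages. For fixed $\omega$, the pair $(\Gamma\omega,\Gamma|_{\omega^\perp})$ has the law of $(g,Q)$. Taking expectations in the area formula therefore gives, for any $R>0$,
\[
\E\big[\,|d_r(F'(g))|\,\mathbf 1\{\|PF(g)\|\le Rt\}\big]\le C_{r,d}(Rt)^r .
\]
Fix $g$ in the event of the claim. By (M1) and Markov's inequality, with $R$ large in terms of $r$, the integrand is at least $\delta^r/2$ with conditional probability at least $c_r>0$. This proves Claim 2.

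\smallskip
We now prove a stronger statement by induction on $j\ge1$. A \emph{formula} consists of a scalar $w$ and $O(1)$ products $U_a\otimes V_a$. The entries of $w,U_a,V_a$ are polynomials in $(A,\xi)$, of degree $O(1)$ and with coefficients bounded by $N^{O(1)}$. Here $\xi$ is an auxiliary standard Gaussian vector of dimension $N^{O(1)}$. We claim that there is a list of $O(1)$ formulas, independent of $A$, such that for each $A$ satisfying the hypotheses, some formula in the list satisfies
\begin{equation}\label{eq:formula}
|w|\ge N^{-O(1)},\qquad\Big\|wA-\sum_aU_a\otimes V_a\Big\|\le\epsilon N^{(j-1)\kappa}|w|
\end{equation}
with probability at least $N^{-O(1)}$. The lemma follows by choosing such a $\xi$ of polynomial norm and dividing by $w$.

For $j=1$, hypothesis \eqref{eq:smallball} says that $\|A\|\le\epsilon$. Take $w=1$ and the empty sum.

For $j\ge2$, let $A_g$ be $A$ with $g$ in its first slot. With probability at least $N^{-K}/4$, the tensor $A_g$ satisfies the hypotheses for order $j-1$, with a larger $K$. Put $\epsilon_1=\epsilon N^{(j-2)\kappa}$. By the pigeonhole principle, we can fix one formula and one dyadic number $\lambda\ge N^{-O(1)}$ such that, with probability at least $N^{-O(1)}$ over $(g,\xi)$,
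\[
\lambda\le|w|\le2\lambda,\qquad\|F_\xi(g)\|\le2\epsilon_1\lambda,\qquad\text{where } F_\xi(g):=wA_g-\sum_aU_a\otimes V_a .
\]
Here $w,U_a,V_a$ are evaluated at $(A_g,\xi)$, so $F_\xi$ is a polynomial of degree $O(1)$.

Let $\delta=\epsilon_1\lambda N^{\kappa/2}$ and $M=F_\xi'(g)$. Apply Claim 2 for each $\xi$, with a sufficiently large constant $r$. It shows that $D_r(M)<\delta^r$ on at least half of the above event. Claim 1 then gives an $s<r$ such that, with probability at least $N^{-O(1)}$ over $(\xi,g,P,Q)$,
\[
|d_sw|\ge N^{-O(1)},\qquad\|S_s(M)\|\le C_r\epsilon_1N^{\kappa/2}|d_sw| .
\]
Viewed as a tensor of order $j$,
\[
M=wA+\nabla_gw\otimes A_g-\sum_a\big(\nabla_gU_a\otimes V_a+U_a\otimes\nabla_gV_a\big).
\]
Consequently $d_swA-S_s(M)=(d_sM-S_s(M))-d_s(M-wA)$ is a sum of $O(1)$ products with polynomial factors. This is a formula with scalar $d_sw$ and auxiliary vector $(\xi,g,P,Q)$, and it satisfies \eqref{eq:formula}. It depends only on the old formula and on $s$, so the new list again has $O(1)$ members.
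\end{proof}

\subsection{One angle}

Let $\phi(t)=\sqrt2(\cos t,\sin t,\dots,\cos qt,\sin qt)$. For uniform $t\in\T$, this vector has mean zero and identity covariance.

\begin{lemma}\label{lem:one}
There is $c_q\in(0,\frac12]$ such that, for all $a\in\Z$ and $b\in\R^{2q}$,
\[
\big|\E\,e^{iat+i\ip b{\phi(t)}}\big|^2\le1-c_q\min\{1,a^2+\|b\|^2\}.
\]
\end{lemma}
\begin{proof}
Write $\Psi(t)=at+\ip b{\phi(t)}$. If $a=0$ and $b$ is small, the left side is $1-\|b\|^2+O(\|b\|^4)$.

Next, $\Psi'$ is a trigonometric polynomial of degree at most $q$, with $L^2$ norm $s\ge(a^2+\|b\|^2)^{1/2}$. By compactness of the unit sphere of such polynomials, there is $c>0$ such that $\{|\Psi'|\le cs\}$ has probability at most $1/4$. The complement is a union of $O(q)$ intervals on which $\Psi'$ is monotone. Integration by parts bounds their contribution by $O(1/s)$. So the expectation has modulus at most $1/2$ when $a^2+\|b\|^2$ is large.

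The remaining pairs $(a,b)$ form a compact set on which $e^{i\Psi}$ is never constant. There the modulus is bounded away from one.
\end{proof}

\subsection{The induction}

A \emph{counterexample of order $j$} is a sequence of pairs $(p,m)$, with $N\to\infty$ and some fixed $q$, having the following properties. The function $p$ is a real trigonometric polynomial on $\T^N$. Each of its frequencies has at most $j$ nonzero entries, all in $[-q,q]$. The vector $m\in\Z^N$ has no zero entry, and
\[
\|p\|_\infty\le N^{O(1)},\qquad\big|\E\,e^{i\ip m\alpha+ip(\alpha)}\big|\ge N^{-O(1)} .
\]
We call the last modulus the \emph{correlation}, and we call the coordinates $v\in[N]$ \emph{sites}. We pass to subsequences freely.

Let $\Phi=(\phi(\alpha_v))_v\in\R^{2qN}$. We can write
\[
p=T(\Phi,\dots,\Phi)+p_<,
\]
where each term of $p_<$ involves fewer than $j$ sites. The \emph{top tensor} $T$ is symmetric, and is \emph{off-diagonal}: an entry vanishes if two of its indices belong to the same site. By orthogonality, $\|T\|\le\|p\|_\infty$.

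Given a set $J$ of at least $\sqrt N$ sites, we can fix the angles outside $J$ without decreasing the correlation. We call this \emph{restricting to $J$}. It gives a counterexample on $J$ whose top tensor is the corresponding subtensor $T_J$.

If Theorem~\ref{thm:fourier} failed, restricting to the support of $m$ would give a counterexample of order $q$. There is none of order one, since the expectation then factorizes and Lemma~\ref{lem:one} makes it exponentially small. So let $j\ge2$, assume that there is no counterexample of order $j-1$, and suppose that there is one of order $j$.

\medskip
\textbf{Step 1: every counterexample of order $j$ has $\|T\|>N^{1/4}$ for large $N$.}
Suppose otherwise. A random set $J$ of $\lceil\sqrt N\rceil$ sites has $\E\|T_J\|^2\le(|J|/N)^j\|T\|^2=O(N^{-1/2})$. After restricting and renaming $|J|$ as $N$, we may assume $\|T\|=O(N^{-1/2})$.

Replace $e^{iT(\Phi,\dots,\Phi)}$ by the first $r$ terms of the exponential series. By (M1), the $L^1$ error is $O(N^{-r/2})$. For a large constant $r$, this is less than half of the correlation. The truncated series is a sum of $N^{O(1)}$ characters, with bounded coefficients, each involving at most $jr$ sites. Thus $e^{ip_<}$ has correlation at least $N^{-O(1)}$ with a character whose frequency has at least $N-jr$ nonzero entries. Restricting to those entries gives a counterexample of order $j-1$, a contradiction.

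\medskip
The remaining steps produce a new counterexample of order $j$ with a smaller top tensor.

\medskip
\textbf{Step 2: removing influential sites.}
Let $I_v$ be the sum of the squared entries of $T$ whose first index belongs to site $v$. As long as $\|T\|>N^{1/5}$ and some site has $I_v>N^{-1/2}\|T\|^2$, delete that site by restriction. Each deletion multiplies $\|T\|^2$ by at most $1-N^{-1/2}$, so there are $O(\sqrt N\log N)$ deletions. By Step 1, the process cannot end with $\|T\|\le N^{1/5}$. We may therefore assume that $\|T\|>N^{1/5}$ and that the normalized tensor $A=T/\|T\|$ satisfies
\begin{equation}\label{eq:inf}
I_v(A)\le N^{-1/2}\qquad\text{for all }v .
\end{equation}

\textbf{Step 3: isolating the top tensor.}
Put $\rho=N^{-1/(10j)}$ and $\tau=\rho^{-1/3}$. Independently assign each site to at most one of the classes $J_1,\dots,J_j$, with probability $\rho$ for each class. Let $\alpha'$ be an independent copy of $\alpha$. Let $Y_s$ equal $\rho^{-1/2}(\phi(\alpha_v)-\phi(\alpha_v'))$ at the sites $v\in J_s$, and zero elsewhere.

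Condition on the classes and on the unassigned angles, and apply the Cauchy--Schwarz inequality once for each class, as in \cite{bns}. The $2^j$-th power of the conditional correlation is at most the expectation of $e^{i\Xi}$, where $\Xi$ is the $j$-fold difference of the phase $\ip m\alpha+p$. This difference annihilates every term that misses a class. In particular it annihilates $\ip m\alpha$ and $p_<$, and it leaves $\Xi=j!\,\rho^{j/2}T(Y_1,\dots,Y_j)$.

For $1\le s\le j+1$, define the real number
\[
\beta_s(t)=\E\exp\big(itA(g_1,\dots,g_{s-1},Y_s,\dots,Y_j)\big).
\]
Removing the conditioning by Jensen's inequality gives
\begin{equation}\label{eq:beta}
\beta_1(t_1)\ge N^{-O(1)},\qquad\text{where } t_1=j!\,\rho^{j/2}\|T\|\ge\tau .
\end{equation}

\textbf{Step 4: passing to Gaussian vectors.}
We claim that, for $1\le s\le j$ and $0\le t'\le\min\{t,\tau\}$,
\begin{equation}\label{eq:replace}
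\beta_s(t)\le2\beta_{s+1}\big(\sqrt{2c_q}\,t'\big)+\text{negligible}.
\end{equation}
Condition on $g_1,\dots,g_{s-1}$ and on $(J_i,Y_i)$ for $i>s$. Let $U=\bigcup_{i>s}J_i$. Let
\[
b=A(g_1,\dots,g_{s-1},\cdot,Y_{s+1},\dots,Y_j),
\]
with blocks $b_v\in\R^{2q}$. The sites outside $U$ join $J_s$ independently, with a probability $\rho'\ge\rho$. By Lemma~\ref{lem:one},
\[
\E_{Y_s}e^{it\ip b{Y_s}}
=\prod_{v\notin U}\Big(1-\rho'+\rho'\big|\E e^{it\ip{b_v}\phi/\sqrt\rho}\big|^2\Big)
\le\exp\Big(-c_q\sum_{v\notin U}\min\{\rho,t'^2\|b_v\|^2\}\Big).
\]
Suppose that
\begin{equation}\label{eq:good}
\max_v\|b_v\|^2\le\rho\tau^{-2},\qquad\sum_{v\in U}\|b_v\|^2\le\tau^{-2}.
\end{equation}
Then the right side is at most
\[
e^{c_q}\exp(-c_qt'^2\|b\|^2)\le2\,\E_{g_s}\exp\big(i\sqrt{2c_q}\,t'\ip b{g_s}\big).
\]
The last expectation is positive for every $b$. So \eqref{eq:replace} follows once we show that \eqref{eq:good} fails with negligible probability.

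Given the classes, the vectors $g_i$ and $\sqrt\rho\,Y_i$ are independent and uniformly sub-Gaussian, so (M2) applies. By \eqref{eq:inf}, each fixed $L^r$ norm of $\|b_v\|^2$ is $O(\rho^{-j}N^{-1/2})=O(N^{-2/5})$. Since $\rho\tau^{-2}\ge N^{-1/12}$, Markov's inequality and a union bound handle the first condition.

For the second condition, let $Z$ be the sum of the squared entries of $A$ whose $s$-th index belongs to a site of $U$ and whose $i$-th index belongs to a site of $J_i$ for every $i>s$. By (M2), the conditional $L^r$ norm of $\sum_{v\in U}\|b_v\|^2$ is $O(\rho^{-(j-s)}Z)$. Since $A$ is off-diagonal, $\E Z\le j\rho^{j-s+1}$.

Expand $Z^r$ as a sum over $r$-tuples of entries. An entry that shares no site with the preceding entries has an indicator independent of theirs. The entries that do share a site have total squared weight at most $rj^2N^{-1/2}$, by \eqref{eq:inf} and symmetry. Hence
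\[
\E Z^r\le\big(\E Z+rj^2N^{-1/2}\big)^r .
\]
As $N^{-1/2}\le\rho^j$, every fixed $L^r$ norm of $\sum_{v\in U}\|b_v\|^2$ is $O(\rho)$. Since $\tau^{-2}=\rho^{2/3}$, Markov's inequality completes the proof of \eqref{eq:replace}.

Applying \eqref{eq:replace} $j$ times to \eqref{eq:beta}, and integrating over $g_j$, gives
\[
\E\exp\Big(-\tfrac12(2c_q)^j\tau^2\|A(g_1,\dots,g_{j-1},\cdot)\|^2\Big)\ge N^{-O(1)} .
\]
Hence \eqref{eq:smallball} holds with $\epsilon=\tau^{-1/2}$ and some constant $K$. Apply Lemma~\ref{lem:rank} with a sufficiently small $\kappa$, and multiply by $\|T\|$. We obtain $r=O(1)$ products, with factors of polynomial norm, such that
\begin{equation}\label{eq:approx}
\Big\|T-\sum_{a=1}^rU_a\otimes V_a\Big\|\le\tau^{-1/4}\|T\|=N^{-1/(120j)}\|T\| .
\end{equation}

\textbf{Step 5: linearizing the products.}
Let $T'$ be the orthogonal projection of $T-\sum_aU_a\otimes V_a$ onto the symmetric off-diagonal tensors. Its norm also satisfies the bound in \eqref{eq:approx}. Put $u_a=U_a(\Phi,\dots,\Phi)$ and $v_a=V_a(\Phi,\dots,\Phi)$. An entry with a repeated site involves fewer than $j$ sites. So
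\[
p=T'(\Phi,\dots,\Phi)+\sum_{a=1}^ru_av_a+p',
\]
where every term of $p'$, $u_a$ and $v_a$ involves fewer than $j$ sites and has degree at most $jq$ in each angle. All these functions are bounded by some $M=N^{O(1)}$.

Using a smooth cutoff, extend $(u,v)\mapsto e^{i\ip uv}$ from $[-M,M]^{2r}$ to a function of period $4M$ in each variable. Its derivatives of any fixed order are $N^{O(1)}$. Hence its Fourier coefficient at $l\in\Z^{2r}$ is at most $N^{O(1)}(1+\|l\|)^{-2r-1}$. Truncate the series at $\|l\|\le N^{O(1)}$, so that the uniform error is below half of the correlation. One of the remaining terms must retain correlation at least $N^{-O(1)}$. That is, for some real $\lambda_a,\mu_a$ of polynomial size,
\[
T'(\Phi,\dots,\Phi)+\sum_a(\lambda_au_a+\mu_av_a)+p'
\]
is again a counterexample of order $j$. Its top tensor is $T'$.

\medskip
One round of Steps 2--5 keeps at least half of the sites and divides $\|T\|$ by at least $N^{1/(120j)}$. This exponent depends only on $j$, and not on $q$ or on the constants hidden in the definition of a counterexample. Initially $\|T\|\le N^{O(1)}$. So a fixed number of rounds gives a counterexample with $\|T\|\le N^{1/4}$, contradicting Step 1. This completes the induction and proves Theorem~\ref{thm:fourier}. \qed

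\section{Proofs in Section~\ref{sec:gap}}

\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
(a) Approximate the kernels of the operators $W_l$ in $L^2$ by simple functions on finitely many rectangles of finite measure. Choose a common partition for the two operators adjacent to each hidden layer. The hidden functions are then constant on cells. Take as coordinates their values multiplied by the square roots of the measures of the cells. Since the ReLU commutes with positive scalings, this gives a fully-connected network. Its norm, and its values on bounded sets, are arbitrarily close to those of the steerable network.

(b) Given $f(\bx)=\sum_{i\le m}a_i\sigma(\ip{w_i}\bx)$, use the hidden space $L^2(G\times[m])$, with Haar probability measure on $G$. Put $(W_1\bx)(g,i)=\ip{w_i}{g^{-1}\bx}$ and $W_2z=\sum_ia_i\int z(g,i)\,dg$. Both layer norms are unchanged. The output is the average of $f$ over $G$, whose margin is at least the augmented margin of $f$.

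(c) Run $|G|$ copies of a fully-connected network in parallel on the inputs $g^{-1}\bx$, and average their outputs. The group permutes the copies, so this network is steerable. The first $L-1$ layer norms are multiplied by $|G|^{1/2}$, and the last by $|G|^{-1/2}$.
\end{proof}

We will use the following way of adding layers. The two numbers $\sigma(f)$ and $\sigma(-f)$ can be passed through identity layers and then subtracted. So a network of depth at most $L$, in either class, can be rewritten at depth $L$ with its norm multiplied by at most $2^{L/2}$.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
For the first inequality, use Theorem~\ref{thm:main}(b) with $\psi=\cos$ and $\delta=1/2$, and add layers. For the second, $\min\{f(\bx_0,1),-f(\bx_\pi,1)\}$ is at most half of $f(\bx_0,1)-f(\bx_\pi,1)$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}

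In both distributions, $y$ is uniform on $\{\pm1\}$ and $g$ is an independent Haar-distributed element of $G$. The loss $\ell$ is $\frac12$-Lipschitz and satisfies $\ell(t)+\ell(-t)=1$. Hence
\begin{equation}\label{eq:chance}
\tfrac12\big(\ell(a)+\ell(-b)\big)\ge\tfrac12-\tfrac14|a-b| .
\end{equation}

\begin{proof}[Proof of (a)]
Let $\theta=0$ if $y=1$ and $\theta=\pi$ if $y=-1$. Let $\bz$ be independent and uniform on $\{\pm N^{-1/2}\}^N$. Under $\CD_N$, the input is $(g\bx_\theta,\bz,1)$.

By Corollary~\ref{cor:gap}, every augmented fully-connected max-margin classifier has norm at most $B_0=2^{1+L/2}N^C$. By \cite[Theorem 1]{golowich} and rescaling of the layers, depth-$L$ ReLU networks of any width and of norm at most $B_0$ have Rademacher complexity at most $2B_0(\sqrt{2L\log2}+1)/\sqrt n$ on inputs of norm at most $2$. The empirical loss is zero. The standard Rademacher bound for a bounded Lipschitz loss gives the first assertion.

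Now let $n\le N^K$. With probability at least $1-n^2e^{-N/8}$, we have $\ip{\bz_i}{\bz_j}\le1/2$ for all $i\ne j$. The network
\[
\sum_{i=1}^n2y_i\,\sigma\big(\ip{\bz_i}\bz-\tfrac12\big)
\]
then interpolates the labels. It is steerable, with trivial hidden action, and its norm is at most $3n$. So every steerable max-margin classifier of depth $L$ has norm at most $6n2^{L/2}$. Theorem~\ref{thm:main}(a) gives, for every $\bz$,
\[
|f(\bx_0,\bz,1)-f(\bx_\pi,\bz,1)|\le6L2^{L/2}n\,\varepsilon_N=o(1).
\]
The second assertion follows from the invariance of $f$ and \eqref{eq:chance}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\theta$ be uniform on $\T$ and independent of $y$. Put $a_N=\sqrt{\varepsilon_N}$, which is also negligible. Under $\CD_N'$, the input is $(g\bx_\theta,a_Ny,1)$.

Dividing the middle coordinate by $a_N$ fits all labels. So every steerable max-margin classifier has norm at most $C_L/a_N$. By Theorem~\ref{thm:main}(a), for fixed $y$ its output varies by at most $C_LL\varepsilon_N/a_N=o(1)$ over all $\theta$ and $g$. With probability $1-2^{1-n}$ both labels occur in the sample, and then $yf\ge1-o(1)$ on the whole support. This proves the first assertion.

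Now let $n\le N^K$. With probability at least $1-1/N$, the sampled phases are pairwise at distance at least $1/(n^2N)$. There is then a $2n^2N$-Lipschitz function $\psi:\T\to[-1,1]$ with $\psi(\theta_i)=y_i$. Apply Theorem~\ref{thm:main}(b) with $\delta=1/2$. It shows that every augmented fully-connected max-margin classifier has norm, and hence Lipschitz constant, at most $C_L(nN)^C$. Therefore
\[
|f(g\bx_\theta,a_N,1)-f(g\bx_\theta,-a_N,1)|\le2C_L(nN)^Ca_N=o(1),
\]
and \eqref{eq:chance} completes the proof.
\end{proof}

\end{document}
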